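\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,fullpage,enumerate,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}
\def\Gap{\mathrm{Gap}}
\def\cp{\mathrm{cap}}

\begin{document}

\title{Balls-into-Bins with Shared Uniform Probes:\\ Tight Tradeoffs between Load and Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the allocation of balls to $n$ bins in rounds of $k\le n^{1/10}$ balls. The balls of a round probe uniformly random bins, pool the answers, and may be distributed in any way among the probed bins. The goal is to determine how many probes are needed to keep the gap between the maximum and the average load at most $G$, with high probability at any given time. If a round may choose its number of probes but knows nothing about earlier rounds, the optimum is $(1+o(1))(k+\ln\ln n)/G$ probes per round on average, for $1\ll G\ll k+\ln\ln n$. In particular, $o(\ln\ln n)$ balls then cost asymptotically no more than one. If every round makes exactly $d$ probes, $2\le d\le n^{1/10}$, and at least $\lceil k/d\rceil n$ balls are placed, the optimal gap is $\ln\ln n/\ln\lambda\pm O(\lceil k/d\rceil)$ for an explicit $\lambda=\lambda(k,d)$. It is attained by water-filling, which answers a question of Park in this range. Consequently, a constant gap with $O(1)$ probes per ball is possible exactly when $k=\Omega(\ln\ln n)$ in the first model, and exactly when $k\ge(\ln n)^{\Omega(1)}$ in the second.
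\end{abstract}

\section{Introduction}
In the multiple choice balls-into-bins process, each ball probes $d\ge2$ of $n$ bins independently and uniformly at random ({\it i.u.r.}) and joins the least loaded one. The \emph{gap} between the maximum and the average load is $\ln\ln n/\ln d+O(1)$ with high probability. Azar et al.\ \cite{ABKU} proved this for $n$ balls, and Berenbrink et al.\ \cite{BCSV} for any larger number. Much later work asks for a better balance from the same number of messages, that is, probes. V\"ocking \cite{V} obtained one by non-uniform sampling, and Czumaj and Stemann \cite{CS} by letting the number of probes vary. Berenbrink et al.\ \cite{BKSS} reach a constant gap with $O(1)$ probes per ball, but each ball must know how many balls came before it. The Packing process of Los et al.\ \cite{LSS} uses fewer than one probe per ball, but it needs the average load and has gap $\Theta(\ln n)$. Without such global knowledge, the FirstDiff algorithm of Augustine et al.\ \cite{AMRU} has gap $O(\ln\ln n/d+\ln\ln\ln n)$ with $d$ probes per ball on average. The lower bound in \cite{AMRU} is in terms of the largest number of probes a ball may make.

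Park \cite{Park} introduced another resource: several balls may \emph{share} their probes. In the $(k,d)$-choice process, $k<d$ balls go to the $k$ least loaded of $d$ sampled bins. For polylogarithmic $k$ and $d=2k$, this places $n$ balls with constant maximum load and two messages per ball. Park also suggested that letting a light bin take several balls might give a constant maximum load even when $k\approx d$.

This leads to the following questions. What is the best tradeoff between gap and messages that any algorithm can obtain from sharing among $k$ balls? How large must $k$ be before a constant gap costs $O(1)$ messages per ball? Is the suggested modification as good as expected, and can any other rule beat it?

In this paper, we answer these questions for uniform probes and $k\le n^{1/10}$, both for a fixed number of probes per round and for an adaptive number without memory between rounds. In the adaptive case, the balls of a round use the loads themselves to pass an estimate of the time to $k$ bins at once. This idea is inspired by rumor spreading \cite{KSSV} and by phase clocks in population protocols \cite{AAE}. The matching lower bound uses witness trees (see \cite{V}). It is similar in spirit to Doty's theorem \cite{Doty} that chemical reaction networks started from dense configurations cannot delay an event. For a fixed number of probes we use layered induction \cite{ABKU} on top of the potential of Peres et al.\ \cite{PTW}, a combination due to Talwar and Wieder \cite{TW}.

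The rest of this section states the results and discusses applications. Section~\ref{sec:model} defines the model and our adaptive algorithm, and Section~\ref{sec:prop} establishes its basic properties. Upper and lower bounds are derived in Sections~\ref{sec:up} and~\ref{sec:lo}. The lemmas stated there are proved in Section~\ref{sec:lemmas}, and Section~\ref{sec:con} concludes.

\subsection{Main Results}
The bins are initially empty, and the balls arrive in rounds.
\begin{framed}
\noindent{\bf Allocation with shared probes:}\\
In each round, bins are probed one after another i.u.r.\ (with replacement). A probe reveals the address and the load of the bin. When the algorithm stops probing, it distributes $k$ balls among the bins probed in this round.
\end{framed}
An algorithm is \emph{stateless} if every round follows the same randomized procedure, whose only input is the answers to the probes of that round. It is a \emph{$d$-probe algorithm} if every round makes exactly $d$ probes; such an algorithm may remember the whole past. Let $\Gap(r)$ be the gap after $r$ rounds, and let $Q(R)$ be the number of probes in the first $R$ rounds.

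\begin{theorem}\label{thm:1}
For every $\eps>0$ there is a constant $C$ such that the following holds for $n\ge C$ and $1\le k\le n^{1/10}$.\\
(i) For every $G\ge C$ there is a stateless algorithm with $\Pr(\Gap(r)>G)\le n^{-10}$ for every $r$, and
$$\frac{\E[Q(R)]}{R}\le(1+\eps)\frac{k+\ln\ln n}{G}+C\qquad\text{for every }R\ge CGn/k.$$
(ii) Let $G\ge1$ and $R\ge CGn/k$. Every stateless algorithm with $\Pr(\Gap(r)>G)\le1/C$ for every $r\le R$ satisfies
$$\frac{\E[Q(R)]}{R}\ge(1-\eps)\frac{k+\ln\ln n}{G}.$$
\end{theorem}

For $1\ll G\ll k+\ln\ln n$, the optimal tradeoff is therefore
$$\text{gap}\times\text{messages per ball}=(1+o(1))\Big(1+\frac{\ln\ln n}{k}\Big).$$
The term $\ln\ln n$ is paid once per round, however many balls the round contains. For $k\gg\ln\ln n$, a large constant gap $G$ costs only about $1/G$ messages per ball.

The following informal picture explains why the two terms add. Suppose that a round makes $d$ probes on average, and measure time by the average load. A probe must find room for $k/d$ balls, so bins must be filled up to $k/d$ above the average. The news that such a height is permitted starts from a fraction of about $1/\ln n$ of the bins and needs time $\ln\ln n/d$ to spread. The first bins to carry the news are that much further ahead.

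Our second result concerns a fixed number of probes. \emph{Water-filling} is the $d$-probe algorithm that places the $k$ balls one at a time, each into a currently least loaded probed bin. It is the modification proposed in \cite[Section 7]{Park}. Ying et al.\ \cite{YSK} studied it in a mean-field queueing model under the name batch-filling.

\begin{theorem}\label{thm:2}
Let $1\le k\le n^{1/10}$ and $2\le d\le n^{1/10}$. Put $P=\lceil k/d\rceil$ and $\rho=k-1-(P-1)d$, and let $\lambda>1$ solve
\begin{equation}\label{eq:lambda}
(d-\rho)\lambda^{-P}+\rho\lambda^{-P-1}=1.
\end{equation}
Each of the following holds with probability $1-O(n^{-1/10})$, with absolute implied constants.\\
(i) For any $R$, water-filling has $\Gap(R)\le\frac{\ln\ln n}{\ln\lambda}+O(P)$.\\
(ii) For any $R\ge Pn/k$, any $d$-probe algorithm has $\Gap(R)\ge\frac{\ln\ln n}{\ln\lambda}-O(P)$.
\end{theorem}

Since $0\le\rho<d$, equation (\ref{eq:lambda}) gives
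\begin{equation}\label{eq:lb}
\lambda^P\le d\le\lambda^{P+1},\qquad\text{and hence}\qquad \frac{P}{\ln d}\le\frac1{\ln\lambda}\le\frac{P+1}{\ln d}\le3P.
\end{equation}
For $k=d=2$, which is one message per ball, $\lambda$ is the golden ratio. For $k=d-1$ we get $\lambda=1+\sqrt{d-1}$, whereas the base for $(k,d)$-choice is $d-k+1=2$. For $n$ balls and $k<d\le n^{1/10}$, water-filling has constant maximum load if and only if $d\ge(\ln n)^{\Omega(1)}$. This confirms Park's suggestion and shows how large $d$ must be.

Say that an algorithm \emph{maintains} gap $G$ if $\sup_r\Pr(\Gap(r)>G)=o(1)$. Theorem~\ref{thm:1}, Theorem~\ref{thm:2} (with $d=k$ for the upper bound) and (\ref{eq:lb}) give an exponential separation.

\begin{corollary}
Let $k=k(n)\le n^{1/10}$. A stateless algorithm can maintain a constant gap with $O(1)$ expected messages per ball in the long run if and only if $k=\Omega(\ln\ln n)$. A $d$-probe algorithm can do so if and only if $k\ge(\ln n)^{\Omega(1)}$.
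\end{corollary}

\subsection{Applications}
In cluster schedulers such as Sparrow \cite{Sparrow}, the tasks of a job share their probes, and the schedulers keep no common state. Storing a file as $k$ chunks is a similar problem when several chunks may go to one server. For the insertion-only form of these problems, our results quantify what can be gained by grouping requests and by probing adaptively. Water-filling is simple to implement. The algorithm behind Theorem~\ref{thm:1} has large constants, and its purpose is to identify the optimum.

\section{Model, Notations, and Definitions}\label{sec:model}
\subsection{The Model and Notations}
Each round has its own random seed and its own infinite sequence of uniform probes, of which it uses an almost surely finite prefix. All of these are independent. An algorithm may depend on $n$, $k$ and $G$. Within a round, all loads refer to the beginning of the round. The \emph{height} of a ball is the load of its bin just after it is placed. We use the following notations.
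\begin{itemize}
\item $x(r)=(x_1(r),\ldots,x_n(r))$ is the configuration of loads after round $r$.
\item $t_r=rk/n$ is the average load, so that $\Gap(r)=\max_ix_i(r)-t_r$.
\item $\nu_y(r)$ is the \emph{fraction} of bins with load at least $y$ after round $r$.
\item $q_r$ is the number of probes in round $r$.
\item $\Lambda=\ln\ln n$ and $z^+=\max\{z,0\}$.
\end{itemize}
It suffices to prove Theorem~\ref{thm:1} with $1\pm O(\eps)$ in place of $1\pm\eps$. We assume that $1/\eps\ge50$ is an integer and that $n$ is large in terms of $\eps$. Constants in $O(\cdot)$ are absolute, and those in $O_\eps(\cdot)$ may depend on $\eps$.

\subsection{Definitions}
We now define the algorithm for Theorem~\ref{thm:1}(i). We may assume $1/\eps\le G\le n^{1/9}$, since for larger $G$ the algorithm for $n^{1/9}$ can be used. Let $C_0$ be large in terms of $\eps$, and put
$$L=\lfloor\eps G\rfloor,\quad D=\eps^{-4},\quad W=DL,\quad\beta=D^{-2},\quad\delta=\beta/8,\quad\frac1\eta=C_0+\frac{\eps k}{G}.$$
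Fix $D$ disjoint \emph{groups} of $\lfloor\beta n\rfloor$ bins, numbered $1,\ldots,D$. The other bins are \emph{ordinary}. At most $n/D$ bins are not ordinary.

\begin{definition}[Levels]
A \emph{level} is an integer $c=aD+b$ with $a\ge0$ and $1\le b\le D$. Its \emph{epoch} is $a$. The capacity of bin $i$ at this level is
$$\cp_i(c)=\begin{cases}aW&\text{if $i$ is in a group with number greater than $b$,}\\ cL&\text{otherwise.}\end{cases}$$
The \emph{level of bin $i$} is the least $c\ge1$ with $x_i\le\cp_i(c)$. For $c\ge2$, a bin is \emph{ready for $c$} if it is in group $b$ and has load exactly $aW$.
\end{definition}
Capacities are nondecreasing in $c$, and
\begin{equation}\label{eq:caps}
\textstyle\sum_i\cp_i(c)\ge ncL-(n/D)W=n(c-1)L.
\end{equation}
A bin ready for $c$ has level at most $\max\{1,aD\}$, and \emph{one ball} raises it to level $c$. This is how a round can pass a level on to $k$ bins.

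Let $S_c$ be the number of bins of level at least $c$. Level $c$ is \emph{common} if $S_c\ge\eta n$, and $c^*$ denotes the highest common level. For $a\ge0$, let $[z]_a$ be the point of $[aW,(a+1)W]$ closest to $z$, and define
$$\mu_a=\frac1n\sum_i[x_i]_a,\qquad Z_a=|\{i:x_i<aW\}|,\qquad U_a=\sum_i(aW-x_i)^+.$$
Over time, $S_c$ and $\mu_a$ never decrease, and $Z_a$ and $U_a$ never increase. For $a\ge1$, \emph{boundary $a$} lies between levels $aD$ and $aD+1$. Its \emph{rank} $j(a)$ is the largest $j\le J=\lfloor\frac14\log_2n\rfloor$ such that $2^j$ divides $a$. Let $\delta_a=\delta4^{-j(a)}$.

\begin{definition}[Census]
A round keeps a \emph{current level} $c$. A census makes a number of extra probes, called its \emph{size}, and may raise $c$.
\begin{enumerate}[(a)]
\item If $D\nmid c$ and $c$ is in epoch $a$, the size is $K=\lceil10D^2\ln n\rceil$. Let $\hat\mu$ be the sample mean of $[x_i]_a$. The census raises $c$ to the largest $c'\le(a+1)D$ with $c'L\le\hat\mu+G-2L$, if this exceeds $c$. It \emph{errs} if $|\hat\mu-\mu_a|>L$.
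\item If $c=aD$ and $j(a)<J$, the size is $K_a=\lceil200\ln n/\delta_a\rceil$. The census \emph{passes} if at most a fraction $\delta_a/2$ of its probes see a load below $aW$. It \emph{errs} if it passes although $Z_a>\delta_an$.
\item If $c=aD$ and $j(a)=J$, the size is $K_a=\lceil2n\ln n\rceil$. The census passes if it sees every bin and $U_a<2k$. It never errs.
\end{enumerate}
In (b) and (c), a census that passes raises $c$ by one.
\end{definition}

A level $c$ of epoch $a$ is \emph{due} if $cL\le\mu_a+G-3L$. Boundary $a$ is \emph{due} if $Z_a\le\delta_an/4$ in case (b), and if $U_a<2k$ in case (c). Since $\delta_an\ge\delta\sqrt n$, any boundary with $U_a<2k$ is due. By the Hoeffding and Chernoff bounds, a census errs with probability at most $2n^{-20}$. With probability at least $1/2$, a census of type (a) reaches all due levels of its epoch. A census at a due boundary passes with probability at least $1/2$.

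\begin{framed}
\noindent{\bf One round of the relay process:} Start with $c=1$ and all offers equal to $0$.
\begin{enumerate}
\item {\bf Main stage.} Repeat the following iteration until the offers sum to at least $k$. Make a \emph{main probe}, to bin $i$ say. If the level of $i$ exceeds $c$, raise $c$ to it. Take a census with probability $\eps$ divided by the size of that census. Then set the offer of $i$ to $\cp_i(c)-x_i$.
\item {\bf Search.} With probability $\eps$ skip this stage. Otherwise probe until a bin of level at least $c$ is hit, or $k$ different bins ready for $c$ have been hit, or $n$ probes are spent. Put one ball into each ready bin that was hit.
\item {\bf Filling.} Order the bins of the main stage, with the bin of the last main probe first or last according to a fair coin. In this order, give each bin balls until it has received its offer in this round or no ball is left.
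\end{enumerate}
\end{framed}
The process is stateless and places all $k$ balls. A bin that receives a ball ends the round at a level no higher than the final value of $c$.

\section{Key Properties of the Relay Process}\label{sec:prop}
\begin{lemma}\label{lem:length}
Consider a moment between iterations at which the current level is at least $c$. Let $N$ be the conditional expectation of the number of further main probes.
\begin{enumerate}[(i)]
\item If $0\le z_i\le\min\{B,(\cp_i(c)-x_i)^+\}$ for all $i$, then $(\sum_iz_i-k)N\le n(k+B)$.
\item If $c$ is not common, then $N\le2+2k/L$.
\item If $\sum_i(\cp_i(c)-x_i)^+\ge2k$, then $N\le3n$.
\item Always $N=O_\eps(n\ln n)$. Hence, from any moment of a round, the probability that a later census of that round errs is at most $n^{-18}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The sum $\sum_i\min\{z_i,\text{offer of }i\}$ is below $k$ before each main probe, and below $k+B$ after it. A probe to $i$ raises the $i$th term to $z_i$, so each probe adds at least $(\sum_iz_i-k)/n$ in expectation. Optional stopping gives (i). For (ii), take $z_i=L$ on the ordinary bins of level below $c$, of which there are at least $3n/4$, and $z_i=0$ elsewhere. For (iii), take $B=2k$ and each $z_i$ as large as allowed.

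For (iv), let $h$ be the highest level of a bin. The current level reaches $h$ within $n$ probes in expectation, and once it exceeds $h$, (ii) applies. By (iii) we may assume $\sum_i(\cp_i(h)-x_i)^+<2k$. If $h=aD$, then boundary $a$ is due. Otherwise (\ref{eq:caps}) gives $\mu_a\ge(h-2)L$ for the epoch $a$ of $h$, so $h+1$ is due. In both cases, each iteration at level $h$ raises the level with probability at least $\eps/(5n\ln n)$.
\end{proof}

\begin{lemma}\label{lem:ready}
If $c$ is in epoch $a$, $c$ is not common, and $Z_a\le\delta n$, then each probe of a search at level $c$ finds a new ready bin with probability at least $\beta/2$.
\end{lemma}
\begin{proof}
In the group of $c$, at most $\delta n$ bins have load below $aW$. Those with load above $aW$ have level at least $c$, so there are fewer than $\eta n\le\beta n/8$ of them. At least $\beta n/2+k$ bins remain.
\end{proof}

Consider a configuration with average load $t$, whose highest bin level $h$ is in epoch $a$. We call it \emph{sound} if $hL\le t+G$ and $Z_a\le\delta n$. A sound configuration has gap at most $G$.

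\begin{lemma}\label{lem:sound}
For every $r$, the configuration $x(r)$ is sound with probability at least $1-n^{-16}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:length}(iv), it suffices to prove soundness when no census errs in the last $n^2$ rounds. The first time that any current level crosses a boundary, it does so by a census. Thus boundaries $1,\ldots,a$ have passed a census, and their first passes came in this order.

Let $a_0$ be the largest multiple of $2^J$ with $a_0\le a$. At the first pass of boundary $a_0$ (at time $0$ if $a_0=0$) we had $U_{a_0}<2k$. Now all loads are at most $(a_0+2^J)W$. So at most $n2^JW+2\le n^2$ rounds have elapsed since then, and none of their censuses erred. Therefore $Z_{a'}\le\delta_{a'}n$ for $a_0<a'\le a$. Together with $Z_{a_0}<2k$, this gives $Z_a\le\delta n$.

For $1\le l\le a-a_0$, the interval $[a-l+1,a]$ contains a multiple of $2^{\lfloor\log_2l\rfloor}$. Since $Z_{a'}$ is nondecreasing in $a'$, we get $Z_{a-l+1}\le4\delta n/l^2$. Hence
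$$U_a\le U_{a_0}+W\sum_{a_0<a'\le a}Z_{a'}\le2k+7\delta nW\le nL,$$
and so $t\ge\mu_a-L$. If $h=aD+1$, then $hL\le\mu_a+L\le t+G$. Otherwise the first current level that was at least $h$ came from a correct census of type (a) in epoch $a$. In that case $hL\le\mu_a+G-L\le t+G$.
\end{proof}

\section{Upper Bound Analysis}\label{sec:up}
\subsection{Upper Bound for the Relay Process}
Lemma~\ref{lem:sound} bounds the gap, so it remains to count probes. Let $q'$ be the number of iterations of a round that begin with current level at least $c^*$. The expected number of other iterations is at most $1/\eta$. We classify a round by its starting configuration.
\begin{itemize}
\item If $c^*=aD$ and boundary $a$ is not due, it is a \emph{cleanup round} for boundary $a$.
\item If $c^*=aD$ and boundary $a$ is due, level $c^*+1$ is \emph{pending}.
\item If $D\nmid c^*$, the due levels $c>c^*$ in the epoch of $c^*$ are \emph{pending}.
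\end{itemize}
The next lemma shows that a level stays pending for about $n\Lambda/k$ probes.

\begin{lemma}\label{lem:spread}
For each $c\ge2$ there is a nondecreasing function $f_c:[0,n]\to[0,F_c]$ with the following property. If a round starts from a sound configuration in which $c$ is pending, then $\E[q']$ is at most the expected increase of $f_c(S_c)$ in that round. Moreover,
$$F_c\le\begin{cases}(1+O(\eps))\,n\Lambda/k+2\eps n&\text{if }c\not\equiv1\pmod D,\\
O\big(n\Lambda/k+n(1+j(a))+K_a/\eps\big)&\text{if }c=aD+1.\end{cases}$$
\end{lemma}

\begin{lemma}\label{lem:clean}
The expected sum of $q'$ over all cleanup rounds for boundaries $1,\ldots,\bar a$ is $O(\eps^{-1}\ln\eps^{-1})\cdot n(1+W/k)\,\bar a$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:1}(i)]
Let $t=Rk/n$. Choosing $C\ge\eps^{-4}$ ensures $t\ge W/\eps$. By Lemmas~\ref{lem:length}(iv) and~\ref{lem:sound}, the rounds that start from unsound configurations, and the searches that follow an erring census, contribute $o(R)$ probes in expectation. We disregard them.

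Without an error, a current level exceeds the highest bin level by at most $2D$. So all levels that occur below are at most
$$\bar c=(t+G)/L+2D\le(1+3\eps)t/L,$$
and all boundaries are at most $\bar a=\lfloor\bar c/D\rfloor\le2t/W$.

\medskip\noindent{\bf Part A: The interior of an epoch.}
Suppose that $D\nmid c^*$, that $c^*$ is in epoch $a$, and that level $(a+1)D$ is not due. The pending levels are $c^*+1,\ldots,c^*+g$ for some $g\ge0$. The next level is not due, so $(c^*+g+1)L>\mu_a+G-3L$.

Apply Lemma~\ref{lem:length}(i) with $z_i=(\cp_i(c^*)-[x_i]_a)^+\le W$. By (\ref{eq:caps}), we have $(\sum_iz_i-k)/n\ge G-6L-gL$, and therefore
$$(G-6L)\,\E[q']\le k+W+gL\,\E[q'].$$
We bound $g\,\E[q']$ by applying Lemma~\ref{lem:spread} once to each pending level. None of these levels is $1$ modulo $D$. Since $f_c(S_c)$ never decreases, the expected sum of $q'$ over these rounds is at most
$$\frac{R(k+W)+L\bar c\,\big((1+O(\eps))n\Lambda/k+2\eps n\big)}{G-6L}\le R\Big((1+O(\eps))\frac{k+\Lambda}{G}+O_\eps(1)\Big).$$

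\noindent{\bf Part B: The ends of an epoch.}
Every other round is a cleanup round or has a pending level that is $0$ or $1$ modulo $D$. At most $\bar a2^{-j}$ of the boundaries up to $\bar a$ have rank at least $j$. Hence $\sum_{a\le\bar a}j(a)\le\bar a$ and
$$\sum_{a\le\bar a}K_a=\bar a\cdot O_\eps\big(2^J\ln n+2^{-J}n\ln n\big)=o(n\bar a).$$
By Lemma~\ref{lem:spread}, the rounds with such a pending level contribute $O(n\bar a(1+\Lambda/k))=O(R(k+\Lambda)/W)$. By Lemma~\ref{lem:clean}, the cleanup rounds contribute $O(\eps^{-1}\ln\eps^{-1})R(1+k/W)$. Since $W\ge G/(2\eps^3)$, both are at most $R\big(O(\eps)(k+\Lambda)/G+O_\eps(1)\big)$.

\medskip\noindent{\bf Part C: The remaining probes.}
The iterations not counted in $q'$ and the searches at common levels cost at most $2/\eta=2C_0+2\eps k/G$ per round in expectation.

A search at a level $c$ that is not common satisfies the hypothesis of Lemma~\ref{lem:ready}, either by soundness or because a correct census has just passed. Its expected length is thus at most $2/\beta$ times the expected number of balls it places. Each of these balls increases $S_c$, so at most $\eta n+k\le2\eta n$ of them are ever placed for a given $c$. All such searches together cost at most $4\eta n\bar c/\beta$, which is at most $\eps Rk/G$ for large $C_0$.

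Finally, censuses cost $\eps$ per main probe in expectation. Adding the three parts completes the proof.
\end{proof}

\subsection{Upper Bound for Water-Filling}
Fix $R$, and write $t=t_R$ and $\nu_y=\nu_y(R)$. Let $\alpha=1/(21600P)$ and $N_0=\lceil n\ln^2n\rceil$. The \emph{final period} consists of the last $\min\{R,N_0\}$ rounds.

\begin{lemma}\label{lem:cosh}
Let $\mathcal B$ be the event that $\nu_y(r)\le6e^{-\alpha(y-t_r)}$ for all $y$ and all $(R-N_0)^+\le r\le R$. Then $\Pr(\mathcal B)\ge1-O(n^{-3})$.
\end{lemma}

Since $k\ge P$, on $\mathcal B$ no load exceeds $t$ when the final period begins. Call the probes $u_1,\ldots,u_d$ of a round \emph{$y$-tight} if $\sum_l(y-1-x_{u_l})^+<k$. If the probes are distinct and not $y$-tight, water-filling places no ball at height $y$ or more.

\begin{lemma}\label{lem:step}
Let $y\ge t+P$ be an integer, and let $\mathcal H$ be a set of configurations that is closed under removing balls. Suppose that in each of them the probes are $y$-tight with probability at most $\pi\in(0,1]$. Then, for an absolute constant $C_1$,
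$$\Pr\big(\mathcal B,\ x(R)\in\mathcal H,\ \nu_y>C_1\pi\ln(ed/\pi)+n^{-1/2}\big)\le n^{-3}.$$
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:2}(i)]
We work on $\mathcal B$ and apply Lemma~\ref{lem:step} $O(P\Lambda)$ times. Each time, $\mathcal H$ is defined by the bounds on the $\nu_y$ obtained so far.

\medskip\noindent{\bf Part A: The first layers.}
Suppose that $y\ge t$ and $\nu_y\le\gamma$. If the probes are $(y+2P)$-tight, more than $d/2$ of them see load at least $y$. So we can take $\pi=(4\gamma)^{(d+1)/2}$. For $\gamma$ below a small absolute constant, Lemma~\ref{lem:step} yields
$$\nu_{y+2P}\le\max\{\gamma^{d^{1/3}},\,2n^{-1/2}\}.$$
On $\mathcal B$, we can start this recursion at some $y=t+O(P)$. Let $C_2$ be a large absolute constant. After $O(1)$ steps we reach an integer $y_0=t+O(P)$ with $\nu_{y_0}\le2n^{-1/2}$ or $\nu_{y_0}\le\exp(-2C_2d^4)$. In the first case we go directly to Part C.

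\medskip\noindent{\bf Part B: The rate $\lambda$.}
Let $I(s)=\lambda^s+\lambda^{s/2}$. We show by induction that
\begin{equation}\label{eq:ind}
\nu_{y_0+s}\le e^{2-I(s)}\qquad\text{as long as }I(s)\le\tfrac12\ln n.
\end{equation}
The inequality is trivial for $s\le0$, and follows from Part A if $1<\lambda^s\le C_2d^4$.

For larger $s$, put $z=\lambda^{s/2}$ and $X_l=\min\{x_{u_l}-y_0,s-1\}$. If the probes are $(y_0+s)$-tight, the integers $s-1-X_l$ sum to at most $(P-1)d+\rho$. Since $I$ is increasing and convex, (\ref{eq:lambda}) and (\ref{eq:lb}) give
$$\sum_lI(X_l)\ge(d-\rho)I(s-P)+\rho I(s-P-1)\ge\lambda^s+\lambda^{P/2}z\ge I(s)+z/6.$$
By the induction hypothesis, the independent variables $I(X_l)-2$ are stochastically dominated by exponential variables of mean one. A sum of $d$ such variables is at least $u\ge d$ with probability at most $(eu/d)^de^{-u}$. We take $u=I(s)+z/6-2d$. Since $z\ge\sqrt{C_2}\,d^2$, this shows that $\pi=e^{-I(s)-z/12}$ is admissible and that $C_1\pi\ln(ed/\pi)\le e^{-I(s)}$.

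Thus $\nu_{y_0+s}\le e^{-I(s)}+n^{-1/2}$, which proves (\ref{eq:ind}). At the first $s$ with $I(s)>\frac12\ln n$, the same step or Part A gives $\nu_{y_0+s}\le2n^{-1/2}$. This $s$ is at most $\Lambda/\ln\lambda+1$.

\medskip\noindent{\bf Part C: The last layers.}
Call a probe \emph{wasted at $y$} if it sees load at least $y$ or repeats an earlier probe of its round. A round that places a ball at height $y+2P$ or more has more than $d/2$, hence at least two, wasted probes. If $\nu_y(r)\le\gamma$, this has probability at most $d^2(\gamma+d/n)^2$ in round $r+1$.

For $\gamma=2n^{-1/2}$, a Chernoff bound shows that the final period has at most $d^2\ln^3n$ such rounds, except with probability $n^{-3}$. So $\nu_{y+2P}\le d^3\ln^3n/n\le n^{-2/3}$. We repeat the argument at $y+2P$ with $\gamma=n^{-2/3}$. Now the probability that any such round occurs is at most $4N_0d^2n^{-4/3}=O(n^{-1/10})$. Hence the maximum load is below $y+4P$.
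\end{proof}

\section{Lower Bound Analysis}\label{sec:lo}
\subsection{Lower Bound for Stateless Algorithms}
Fix a stateless algorithm and an integer $1\le T\le(1-\eps)n\Lambda/k$. Run the algorithm from a configuration $x$, and keep the rounds that are completed within $T$ probes. Let $H(x)$ be the largest integer $H$ such that the expected fraction of bins with load at least $H$ is then at least $1/\Lambda$. The next lemma says that the algorithm cannot help reaching this height almost at once. Let $R_0=\lfloor n/\Lambda^2\rfloor$ and $\theta_r=\E[q_r\mid x(r-1)]/n$.

\begin{lemma}\label{lem:fast}
Let $k\le\Lambda^2$, and start from any configuration $x$. Then, uniformly in $x$ and in the algorithm,
$$\Pr\Big(\sum_{r\le R_0}\theta_r\le\Lambda^3\ \text{ and }\ \max_ix_i(R_0)<H(x)\Big)=o(1).$$
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:1}(ii)]
{\bf Part A: Large $k$.}
If $\Gap(r)\le G$, the numbers $(t_r+G-x_u(r-1))^+$, summed over the probes $u$ of round $r$, total at least $k$. If $\Gap(r-1)\le G$, each of them has conditional mean $G+k/n$. Wald's identity gives
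$$(G+k/n)\,\E[q_r]\ge(1-2/C)k.$$
This suffices if $k\ge\Lambda/\eps$. The claim is also trivial if $G\ge k+\Lambda$. We now assume $k\le\Lambda/\eps$ and $G\le k+\Lambda$.

\medskip\noindent{\bf Part B: A delay inequality.}
Let $R_1=\lceil Gn/(\eps k)\rceil$, so that $R_0=o(R_1)$. For large $C$, the first $R$ rounds contain at least $(1-\eps)R/R_1$ disjoint windows of $R_1+R_0$ consecutive rounds. It suffices to show that each window uses at least $(1-O(\eps))R_1(k+\Lambda)/G$ probes in expectation. Fix a window, and count rounds and probes from its beginning.

We may assume that the expected number of probes in the window is at most $n\Lambda^2$. Then $\sum_r\theta_r\le\Lambda^3$ over the window, with probability $1-o(1)$. Next, the maximum load never decreases. A union bound over $O(\eps^{-2})$ evenly spaced rounds therefore shows, for large $C$, that with probability at least $1-\eps$ the gap is at most $(1+\eps)G$ throughout the window.

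Put $B=\lfloor\eps n\Lambda/k\rfloor$, $l=1/\eps-2$ and $T=(l+1)B$. Let $r_j$ be the smaller of $R_1$ and the first $r\ge0$ with $Q(r)\ge jB$. These are stopping times. Let $x^j=x(r_j)$, let $\tau_j$ be its average load, and let $h_j=\tau_j+(1+2\eps)G$. We claim that, with probability $1-\eps-o(1)$, the following hold for all $i,j\le\eps^{-4}$:
\begin{align}
H(x^j)&\le h_j,\label{eq:d1}\\
\textstyle\sum_v(x_v^{j+l+1}-h_j)^+&=o(Gn),\label{eq:d2}\\
n(\tau_{i+1}-\tau_i)&\le B\big((1+3\eps)G-\tau_i+\tau_{(i-l)^+}\big).\label{eq:d3}
\end{align}

Inequality (\ref{eq:d1}) follows from Lemma~\ref{lem:fast} applied at time $r_j$, the bound on the gap at time $r_j+R_0$, and $R_0k/n=o(1)$.

For (\ref{eq:d2}), note that the rounds $r_j+1,\ldots,r_{j+l+1}-1$ are completed within $T$ probes from $x^j$. By the maximality of $H(x^j)$ and Markov's inequality, with probability at least $1-\Lambda^{-1/2}$ they leave at most $n\Lambda^{-1/2}$ bins above $H(x^j)$. Each of these bins exceeds $h_j$ by at most $O(G/\eps)$, and one further round adds only $k$ balls.

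For (\ref{eq:d3}), let $j=(i-l)^+$. The rounds $r_i+1,\ldots,r_{i+1}-1$ use only the $B$ probes $u_1,\ldots,u_B$ that follow round $r_i$. Given the past, these probes are independent and uniform. By (\ref{eq:d2}),
$$n(\tau_{i+1}-\tau_i)\le k+o(Gn)+\sum_{p=1}^B\min\{k,(h_j-x^i_{u_p})^+\}.$$
Again by (\ref{eq:d2}), each term of the sum has conditional mean at most $h_j-\tau_i+o(G)$. By Hoeffding's inequality, the sum exceeds its conditional mean by at most $n^{2/3}$ with probability $1-o(1)$. Since $B\ge\eps^2n/2$, all error terms together are at most $\eps GB$.

\medskip\noindent{\bf Part C: Summation.}
Suppose that (\ref{eq:d3}) holds and that $Q(R_1)\le R_1(k+\Lambda)/G$. Let $M=\lceil Q(R_1)/B\rceil$. Then $M+l\le\eps^{-4}$, and $\tau_i=\tau_0+R_1k/n$ for all $i\ge M$. Hence $\sum_{i<M+l}(\tau_i-\tau_{(i-l)^+})=lR_1k/n$. Summing (\ref{eq:d3}) over $i<M+l$ gives
$$(n+lB)\frac{R_1k}{n}\le(M+l)B(1+3\eps)G\le(Q(R_1)+T)(1+3\eps)G.$$
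The left side is at least $R_1(k+(1-3\eps)\Lambda)$, and $T\le\eps R_1\Lambda/G$. So, with probability $1-\eps-o(1)$, we have $Q(R_1)\ge(1-O(\eps))R_1(k+\Lambda)/G$.
\end{proof}

\subsection{Lower Bound for a Fixed Number of Probes}
\begin{proof}[Proof of Theorem~\ref{thm:2}(ii)]
Let $t=t_R$ and $R'=\lfloor Pn/k\rfloor$, and condition on the first $R-R'$ rounds. Put $y=\lfloor t\rfloor-2P$. The average of $(x_v-y)^+$ over all bins is at least $P$, so $\sum_{i\ge0}\nu_{y+iP}(R-R')\ge1$. Choose $i\ge0$ with $\nu_{y+iP}(R-R')\ge2^{-i-1}$, and let $y_0=y+iP$.

Write $g(s)=\lceil s/P\rceil$. Define $I_s=i+1$ for $s\le0$, and
$$I_s=(d-\rho)I_{s-P}+\rho I_{s-P-1}+g(s)+2d+2\qquad(s\ge1).$$
The numbers $I'_s=I_s+g(s)+10$ satisfy $I'_s\le(d-\rho)I'_{s-P}+\rho I'_{s-P-1}$ for $s\ge1$. By (\ref{eq:lambda}) and induction, $I_s\le I'_s\le(i+11)\lambda^{s+P}$ for $s\ge-P$. Put $\gamma_s=2^{-I_s}$, and let $s^*$ be the largest integer with $(i+11)\lambda^{s^*+P}\le\frac12\log_2n$. Then $\gamma_s\ge n^{-1/2}$ for $1\le s\le s^*$.

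Divide the last $R'$ rounds into consecutive periods, where period $g\ge1$ has $\lfloor2^{-g}R'\rfloor$ rounds. We claim that, for $1\le s\le s^*$, we have $\nu_{y_0+s}\ge\gamma_s$ at the end of period $g(s)$. Assume the corresponding bounds for $s-P$ and $s-P-1$ at the beginning of that period.

Call a round \emph{successful} if its probes are distinct, all see loads below $y_0+s$, the first $d-\rho$ see loads at least $y_0+s-P$, and the others see loads at least $y_0+s-P-1$. These bins can take at most $(d-\rho)(P-1)+\rho P=k-1$ balls below height $y_0+s$. So, whatever the algorithm does, a new bin reaches that height.

While $\nu_{y_0+s}<\gamma_s$, a round is successful with probability at least $(\gamma_{s-P}/2)^{d-\rho}(\gamma_{s-P-1}/2)^\rho$. The period has at least $2^{-g(s)-1}n/d$ rounds, and the product of these two numbers is at least $2n\gamma_s$. By a Chernoff bound, the claim fails for $s$ with probability at most $e^{-\sqrt n/4}$.

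Hence, with the required probability, the maximum load is at least $y_0+s^*$. This is trivially true if $s^*\le0$. By (\ref{eq:lb}),
$$y_0+s^*\ge t+iP+\frac{\Lambda-\ln(i+11)}{\ln\lambda}-O(P)\ge t+\frac{\Lambda}{\ln\lambda}-O(P),$$
which completes the proof.
\end{proof}

\section{Proof of Lemmas}\label{sec:lemmas}
\subsection{Proof of Lemma~\ref{lem:spread}}
Let $a$ be the epoch of $c$. Put $p=\eps/K_a$ if $c=aD+1$, and $p=\eps/K$ otherwise. Let $s_0=n\min\{p/4,\eta\}$ and $A=20/(\eps^3\beta)$, and define
$$f_c(S)=\int_0^{\min\{S,\,\eta n+k\}}\Big(\frac{(1+10\eps)\,n}{k\,(s_0+(s-k)^+)}+A\Big)\,ds.$$
Its maximum is at most $(1+10\eps)\big(4/p+1/\eta+\frac nk\ln(1+4/p)\big)+2A\eta n$. For large $C_0$ the last term is at most $\eps n$. This gives the stated bounds on $F_c$.

Let $S=S_c<\eta n$ and $w=n/(S+s_0)\ge1/(2\eta)$. Consider an iteration that begins at a level in $[c^*,c)$. If its main probe does not reach level $c$, it takes a census with probability $p$. Since $c$ is pending, that census reaches $c$ with probability at least $1/2$. So the iteration reaches level at least $c$ with probability at least $S/n+p/4\ge1/w$. Let $\pi$ be the probability that the round reaches level at least $c$. By Lemma~\ref{lem:length}(ii),
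\begin{equation}\label{eq:qprime}
\E[q']\le\pi\,(w+2+2k/L).
\end{equation}

Now condition on the round up to the moment at which it reaches level at least $c$. We have $Z_{a+1}\ge n-S>\delta n$. By soundness, no bin has a level beyond epoch $a$, and boundary $a+1$ can be passed only by an error. So, with probability at least $1-n^{-18}$, the final current level $c'\ge c$ is in epoch $a$. Also $Z_a\le\delta n$, by soundness or because boundary $a$ is due. Thus Lemma~\ref{lem:ready} applies to $c'$.

Let $y=\min\{k,\lfloor\eps\beta w\rfloor\}$, which is at least $1$ for large $C_0$. Finding $y$ ready bins takes at most $2y/\beta$ probes in expectation. Each probe hits a bin of level at least $c'$ with probability at most $1/w$. So the search stops before finding $y$ ready bins with probability at most $2y/(\beta w)+2y/(\beta n)\le2\eps+o(1)$. The search is skipped with probability $\eps$, and bins ready for $c'$ have level below $c$. Therefore $S_c$ increases by at least $y$ with probability at least $(1-4\eps)\pi$.

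If $y=k$, then $f_c$ increases on this event by at least $(1+10\eps)w$, and $2+2k/L\le4k\le\eps w$. If $y<k$, then $f_c$ increases by at least $Ay\ge A\eps\beta w/2=10w/\eps^2$, and $2+2k/L\le4/(\eps^2\eta)\le8w/\eps^2$. In both cases the expected increase is at least the right side of (\ref{eq:qprime}). \qed

\subsection{Proof of Lemma~\ref{lem:clean}}
Let $\zeta_a=\delta_a/4$ if $j(a)<J$, and $\zeta_a=1/n$ otherwise. With $y_i=(aW-x_i)^+$, define
$$\Phi_a=\sum_{i:\,y_i>0}e^{y_i/W},\qquad\phi_a=\ln(\zeta_a+\Phi_a/n).$$
In a cleanup round for boundary $a$ we have $U_a\ge2k$ and $\Phi_a\ge Z_a\ge\zeta_an$.

Fix $i$ with $y_i>0$, and let $\pi_i$ be the probability that one of the $q'$ main probes hits $i$. The expected number of these probes up to and including the first hit, or up to the end of the stage if there is none, is $n\pi_i$. By Lemma~\ref{lem:length}(iii), it follows that $\E[q']\le4n\pi_i$.

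After such a hit, the offer of $i$ is at least $y_i$. The offers of all bins other than the last probed one sum to less than $k$. So, if the search is skipped, one of the two filling orders gives $i$ at least $\min\{k,y_i\}$ balls. This has probability at least $\eps/2$, and it removes at least a fraction $1-e^{-k/W}\ge k/(k+W)$ of the $i$th term of $\Phi_a$. The decrease of $\phi_a$ is at least the decrease of $\Phi_a$ divided by $2\Phi_a$. Therefore
$$\E[q']\le\frac{16n}{\eps}\Big(1+\frac Wk\Big)\,\E[\text{decrease of }\phi_a].$$

The cleanup rounds of each boundary form an interval, and these intervals come in increasing order of $a$. For $a<a'$ we have $\Phi_{a'}\le e^{a'-a}(n+\Phi_a)$, and $\Phi_{a'}$ never increases. So $\phi_{a'}$ at the beginning of its interval exceeds $\phi_a$ at the end of its interval by at most $a'-a+1+\ln(1/\zeta_a)$. Also $\ln\zeta_a\le\phi_a\le a+1$ at all times. The decreases thus telescope, and their sum is at most
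$$\sum_{a\le\bar a}\big(2+\ln(1/\zeta_a)\big)=\sum_{a\le\bar a}O\big(\ln\eps^{-1}+j(a)\big)=O(\bar a\ln\eps^{-1}).$$
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:cosh}}
We use the potential of \cite{PTW}, with two different parameters as in \cite{LS}. For $0<\omega\le1/(216P)$, let $Y_i$ be $\omega$ times the difference between $x_i$ and the average load, and let $\Gamma_\omega=\sum_i\cosh Y_i$. For independent uniform bins $u$ and $v$, we claim that
\begin{equation}\label{eq:sinh}
\E|\sinh Y_u-\sinh Y_v|\ge(\Gamma_\omega/n-1)/3.
\end{equation}
Let $m$ be a median of $Y_u$; by symmetry assume $m\ge0$. The left side is at least $M=\E|\sinh Y_u-\sinh m|$. If $m>0$, then $\sinh m-\sinh y\ge(m-y)\sinh m/(2m)$ for all $y\le m$. Since $\E(m-Y_u)^+\ge m$, we get $2M\ge\sinh m$. Hence $3M\ge\E|\sinh Y_u|\ge\Gamma_\omega/n-1$, which proves (\ref{eq:sinh}).

By convexity, water-filling minimizes the new value of $\Gamma_\omega$ among all placements in the probed bins. We compare it with the following placement. Split the balls into $\lfloor d/2\rfloor$ pieces of size at most $3P$, and give each piece in turn to the less loaded bin of its own pair of probes. By Taylor's formula and (\ref{eq:sinh}), a piece of size $z$ changes $\Gamma_\omega$ in expectation by at most
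$$-\frac{\omega z}{2}\,\E|\sinh Y_u-\sinh Y_v|+\frac{6\omega^2z^2}{n}\Gamma_\omega\le-\frac{\omega z}{12n}(\Gamma_\omega-2n).$$
So, for some $\kappa=\Theta(\omega k/n)$,
\begin{equation}\label{eq:drift}
\E[\Gamma_\omega(r)-2n\mid x(r-1)]\le(1-\kappa)(\Gamma_\omega(r-1)-2n).
\end{equation}
In particular, $\E[\Gamma_\omega(r)]\le2n$ for all $r$.

Let $r_0=(R-n^2)^+$. With probability $1-O(n^{-4})$, we have $\Gamma_{100\alpha}(r)\le n^7$ for all $r_0\le r\le R$. This bound implies $e^{\alpha|x_i(r)-t_r|}\le n^{0.08}$ for all $i$. Let $b=2kn^{0.08}$. By convexity, $\Gamma_\alpha$ falls by at most $b$ in a round if the bound holds before the round, and rises by at most $b$ if it holds after the round.

If $\Gamma_{100\alpha}(s-1)\le n^7$, let $\xi_s$ be $\min\{b,\Gamma_\alpha(s)-\Gamma_\alpha(s-1)\}$ minus its conditional mean. Otherwise let $\xi_s=0$. These are martingale differences bounded by $2b$. On the event above, (\ref{eq:drift}) with $\omega=\alpha$ gives
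$$\Gamma_\alpha(r)-2n\le(1-\kappa)^{r-r_0}(\Gamma_\alpha(r_0)-2n)+\sum_{r_0<s\le r}(1-\kappa)^{r-s}\xi_s.$$
Here $\kappa=\Omega(1/n)$. For $r\ge R-N_0$ the first term is at most $1$, since it is negative if $r_0=0$ and negligible otherwise. Since $b^2/\kappa=O(n^{1.36})$, Azuma's inequality bounds the sum by $n/2$, except with probability $\exp(-\Omega(n^{0.64}))$. Hence $\Gamma_\alpha(r)\le3n$ for all these $r$, which implies $\mathcal B$. \qed

\subsection{Proof of Lemma~\ref{lem:step}}
If $x(R)\in\mathcal H$, then all earlier configurations are in $\mathcal H$. Among $y$-tight probes, at least one sees a load of at least $y-P\ge t$. Suppose that $x(r)$ is in $\mathcal H$ and satisfies the bound defining $\mathcal B$. Then round $r+1$ has tight or repeated probes with probability at most
$$\min\{\pi,\,6de^{-\alpha(t-t_r)}\}+d^2/n.$$
Over the final period, these bounds sum to $O\big((nP/k)\,\pi\ln(ed/\pi)+d^2\ln^2n\big)$. By a Chernoff bound, the number of such rounds obeys the same estimate, except with probability $n^{-3}$. Only these rounds raise bins to load $y$, and each raises at most $\min\{k,d\}\le2k/P$ bins. Since $d^3\ln^2n=o(\sqrt n)$, the lemma follows. \qed

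\subsection{Proof of Lemma~\ref{lem:fast}}
Let $H=H(x)$ and $N=\lfloor(\ln n)^{1-\eps/2}\rfloor$. Note that $N\Lambda^3=o(\ln n)$. We find a pattern of at most $N$ probes that produces a bin of load at least $H$. We then show that this pattern occurs by chance within $R_0$ rounds.

\medskip\noindent{\bf Part A: Most bins have a short history.}
Consider the rounds completed within $T$ probes from $x$. The \emph{history} of bin $v$ is the smallest set of these rounds with two properties. It contains every round that put a ball into $v$. If it contains a round that probed a bin $u$, it contains every earlier round that put a ball into $u$. The \emph{length} of a history is the total number of probes of its rounds. If only the rounds of the history are run from $x$, with their own seeds and probes, they see the same loads as before and give $v$ the same load.

Fix a round $s$, and let $V$ be the set of bins that receive a ball in it. After each later round that probes a bin of $V$, add to $V$ the bins that receive a ball in that round. Every bin whose history contains $s$ ends up in $V$.

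Let $X$ be $k$ times one plus the number of later probes that hit the current set $V$. Then $|V|\le X$, and each probe increases $X$ by at most $kX/n$ in expectation. So, given the first $s$ rounds, the final set has expected size at most $ke^{kT/n}$. Weighting round $s$ by $q_s$ and summing, the expected total length of all histories is at most
$$Tke^{kT/n}\le n\Lambda(\ln n)^{1-\eps}.$$
Thus the expected fraction of bins whose history is longer than $N$ is $o(1/\Lambda)$. An expected fraction at least $1/(2\Lambda)$ of the bins therefore have load at least $H$ and a history of length at most $N$.

\medskip\noindent{\bf Part B: One script is likely enough.}
A \emph{script} $\sigma$ is a sequence of nonempty words $w_1,\ldots,w_g$, $g\ge0$, of total length $|\sigma|\le N$ over symbols $1,\ldots,b$, where each symbol other than $1$ is used. Let $V_j$ consist of the symbol $1$ and the symbols of $w_{j+1},\ldots,w_g$. We require that each $w_j$ contain a symbol of $V_j$. There are at most $(2N+2)^{N+1}=n^{o(1)}$ scripts. A history of length at most $N$ gives a script: write down the probes of its rounds, using $1$ for $v$.

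For $0\le j\le g$ and a configuration $y$, consider the following experiment. Map the symbols of $V_j$ to bins i.u.r. Starting from $y$, run $g-j$ rounds with fresh seeds, using the images of $w_{j+1},\ldots,w_g$ as their probes. The experiment \emph{succeeds} if each round stops exactly at the end of its word and the image of $1$ ends with load at least $H$. Let $\varphi_j(y)$ be the probability of success. In particular, $\varphi_g(y)$ is the fraction of bins of $y$ with load at least $H$.

We take a union bound over the at most $T^g$ choices of rounds and the $n^b$ maps from symbols to bins. The chosen rounds begin with the prescribed probes with probability $n^{-|\sigma|}$, independently of their seeds. So the expected fraction of bins with load at least $H$ and script $\sigma$ is at most
\begin{equation}\label{eq:script}
T^gn^{b-|\sigma|-1}\varphi_0(x)\le\Lambda^N\,n^{g+b-|\sigma|-1}\,\varphi_0(x).
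\end{equation}
Each word $w_j$ has at most $|w_j|-1$ symbols outside $V_j$, so $b\le1+|\sigma|-g$. Scripts with strict inequality contribute at most $n^{-1+o(1)}$ in total. By Part A and (\ref{eq:script}), some script with equality has $\varphi_0(x)\ge n^{-o(1)}$. Fix this script. Equality means that exactly one position of each $w_j$ holds a symbol of $V_j$, and that its other positions hold distinct symbols.

\medskip\noindent{\bf Part C: The script occurs early.}
Let $y'$ result from $y$ by one real round, whose expected number of probes is $n\theta$. With $\varphi_{-1}=0$, we claim that
\begin{equation}\label{eq:phi}
\E[\varphi_j(y')]\ge\big(1-(N+1)\theta\big)\varphi_j(y)+\frac1n\varphi_{j-1}(y).
\end{equation}
Draw the map and the seeds of the $j$th experiment independently of the real round. Given these, the real round avoids the image of $V_j$ with probability at least $1-(N+1)\theta$. In that case success from $y'$ is the same as success from $y$. This gives the first term.

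For the second term, consider the position of $w_j$ that holds a symbol of $V_j$. With probability $1/n$, the probe sequence of the real round has the image of that symbol in that position. Conditional on this, the map is still uniform, and the other probes are independent and uniform. The real round followed by the $j$th experiment is then distributed as the $(j-1)$st experiment. If it succeeds, the real round has probed the image of $V_j$, so this event is disjoint from the first one. This proves (\ref{eq:phi}).

Now define
$$\Psi(r)=\sum_{j=0}^ga_j(r)\,\varphi_j(x(r)),\qquad a_j(r)=\binom{R_0-r}{g-j}n^{-(g-j)},$$
and let $a_{g+1}=0$. We have $a_j(r-1)=a_j(r)+a_{j+1}(r)/n$, so (\ref{eq:phi}) gives
$$\E[\Psi(r)\mid x(r-1)]\ge(1-(N+1)\theta_r)\,\Psi(r-1).$$
Also $\Psi(0)\ge(R_0/(Nn))^N\varphi_0(x)\ge n^{-o(1)}$ and $\Psi(R_0)=\nu_H(R_0)$.

A round changes at most $k$ bins, and hence changes each $\varphi_j$ by at most $k(N+1)/n$. Since $\sum_ja_j(r)\le e$, it changes $\Psi$ by $O(kN/n)$. So $\psi(r)=\ln(\Psi(r)+n^{-1/4})$ has increments of size $O(n^{-2/3})$. By $\ln(1+z)\ge z-z^2$ for small $z$, their conditional means are at least $-(N+1)\theta_r-n^{-4/3}$. Azuma's inequality shows that, with probability $1-o(1)$,
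$$\psi(R_0)\ge\psi(0)-(N+1)\sum_{r\le R_0}\theta_r-1.$$
If $\sum_r\theta_r\le\Lambda^3$, the right side is at least $-o(\ln n)$. Then $\nu_H(R_0)\ge n^{-o(1)}-n^{-1/4}>0$. \qed

\section{Conclusion and Future Work}\label{sec:con}
We have determined what $k\le n^{1/10}$ balls gain by sharing uniform probes. With a fixed number $2\le d\le n^{1/10}$ of probes, water-filling is optimal up to an additive $O(\lceil k/d\rceil)$, and the factor $\lceil k/d\rceil$ multiplies $\ln\ln n/\ln d$. For stateless algorithms with an adaptive number of probes, $k$ and $\ln\ln n$ enter the cost only through their sum.

Some questions remain. Theorem~\ref{thm:1} does not give the leading constant when the gap or the number of probes per round is bounded. The relay process uses the addresses of the bins, and we do not know the exact tradeoff for anonymous bins. Its probes are also sequential, so it is natural to ask how many parallel waves of probes a round needs in order to attain the same tradeoff.

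\end{document}
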